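\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Capacity of Distributed Storage Systems with Unequal or Nested Clusters and Arbitrarily Many Separate Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributed storage system (DSS) with clusters and separate nodes, the tradeoff between storage and repair bandwidth is governed by the worst order in which nodes can fail. We determine the functional-repair capacity for clusters of arbitrary sizes and any number of separate nodes, each with its own repair bandwidth. The assumptions are the usual ones for this model: any $k$ of the $n$ nodes recover the file, every newcomer has the same number $d\ge k$ of helpers, these include all survivors of its cluster, and an intra-cluster helper sends at least as much as a cross-cluster helper. The formula is explicit and has $O(k^2)$ terms. We then treat nested clusters, such as racks inside data centers, assuming that either all survivors help or every newcomer has at least $k-1$ cross-cluster helpers. For any such hierarchy the capacity can be computed in $O(n^4)$ operations. For a regular hierarchy of any depth it is given by a lexicographic selection of nodes and a greedy order.
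\end{abstract}

\section{Introduction}

Large storage systems lose nodes regularly, and rebuilding a lost node consumes network bandwidth. Dimakis \emph{et al.}~\cite{Dimakis} found the optimal tradeoff between node storage and repair bandwidth for a homogeneous distributed storage system (DSS). For heterogeneous DSSs, Ernvall \emph{et al.}~\cite{Ernvall} expressed the capacity as a minimum over exponentially many failure sequences, and asked whether it can be computed efficiently.

A common source of heterogeneity is the grouping of nodes into clusters, inside which communication is cheap. Systems with two racks are studied in~\cite{Gaston,Pernas}, and a different model, in which each cluster processes its data jointly, in~\cite{Prakash}. Sohn \emph{et al.}~\cite{Sohn} found the capacity for any number of equal clusters when all surviving nodes help. They introduced the horizontal selection and the vertical order, which together give the worst failure sequence.

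Wang, Wang and Luo~\cite{WWL} proved that these two rules remain optimal with $d\ge k$ helpers. They also introduced the DSS with clusters and separate nodes (CSN-DSS), with intra-cluster, cross-cluster and separate-node bandwidths $\beta_I$, $\beta_C$ and $\beta_S$. Their Theorem~3 handles one separate node at a prescribed place in the failure sequence. It leaves open the choice of that place, the influence of $\beta_S$, and the case of several separate nodes. The capacity for one separate node with $\beta_S=\beta_C$ was found in~\cite{WWLS}, and several separate nodes are treated in~\cite{WLS}.\footnote{We could consult only the abstract of~\cite{WLS}. To our knowledge it keeps the equal cluster sizes and the convention $\beta_S=\beta_C$ of~\cite{WWLS}.}

This paper solves the capacity problem of~\cite{WWL} for all of its parameters, and does so in a larger model. Our main result, Theorem~\ref{thm:main}, allows clusters of arbitrary sizes and any number of separate nodes with arbitrary individual bandwidths. As in~\cite{WWL}, repair is functional, $d\ge k$ is common to all nodes, $\beta_I\ge\beta_C$, and all survivors of the failed node's cluster help. The answer differs in kind from the earlier ones, because in general no single failure sequence is worst for every storage size. Both the number of separate nodes in the worst sequence and their places change along the tradeoff curve.

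We also allow clusters to be nested, with a bandwidth that depends on the smallest group containing both helper and newcomer. Here we assume that all survivors help or that every newcomer has at least $k-1$ cross-cluster helpers. Theorem~\ref{thm:nested} computes the capacity of any such system in polynomial time, which answers the question of~\cite{Ernvall} for this class. Theorem~\ref{thm:regular} extends the horizontal selection to regular hierarchies of any depth.

Section~\ref{sec:pre} describes the model. Section~\ref{sec:analysis} treats unequal clusters, separate nodes and nested clusters in turn. Section~\ref{sec:num} gives numerical examples and capacity-achieving codes, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{The CSN-DSS Model}

The node set $V$ consists of $L$ clusters of sizes $R_1\le\dots\le R_L$ and $S\ge0$ separate nodes. Put $N=\sum_l R_l$ and $n=N+S$. Each node stores $\alpha$ symbols, and any $k$ nodes must recover a file of $\mathcal M$ symbols. Nodes fail one at a time. A failed node is replaced by a newcomer in the same place, whose content may differ from the lost content. Every newcomer has $d$ helpers, where
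\[
\max\{k,R_L-1\}\le d\le n-1 .
\]

A newcomer in \textbf{cluster $l$} receives $\beta_I$ symbols from each of the other $R_l-1$ nodes of its cluster. It also receives $\beta_C$ symbols from each of any $d-R_l+1$ nodes outside the cluster. We assume $\beta_I\ge\beta_C\ge0$.

A newcomer replacing \textbf{separate node $i$} receives $\sigma_i$ symbols from each of any $d$ other nodes. The separate nodes are numbered so that $0\le\sigma_1\le\dots\le\sigma_S$. No relation between the $\sigma_i$ and $\beta_I,\beta_C$ is assumed.

The model of~\cite{WWL} is the case $R_l=R$, $\sigma_i=\beta_S$. Throughout, $x^+=\max\{x,0\}$, empty sums are zero, and
\[
e\triangleq d-k\ge0 .
\]

\subsection{Information Flow Graph (IFG)}

A finite history of repairs is recorded by an IFG~\cite{Dimakis}. Each initial node and each newcomer is a \emph{copy} of a node of $V$. A copy consists of an input vertex and an output vertex, joined by an edge of capacity $\alpha$. A source is joined to the inputs of the initial copies by edges of infinite capacity. The output of each helper is joined to the input of the newcomer by an edge whose capacity is the amount sent. A data collector receives edges of infinite capacity from the outputs of $k$ simultaneously active copies.

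\subsection{Problem Formulation}

As in~\cite{WWL}, the \textbf{capacity} $\mathbf C$ is the smallest value of a cut between the source and a data collector, over all IFGs. The cut-set bound gives $\mathcal M\le\mathbf C$, and network coding attains this bound (see~\cite{Dimakis} and Proposition~\ref{prop:code} below). Thus the optimal tradeoff is the boundary of the region $\mathbf C\ge\mathcal M$, and our task is to evaluate $\mathbf C$.

\section{Analysis of CSN-DSSs}\label{sec:analysis}

We first express $\mathbf C$ through repair sequences. We then optimize the cluster nodes for fixed positions of the separate nodes, then the separate nodes, and finally pass to nested clusters.

\subsection{Terminology and Min-cut Calculation}

\textbf{Repair sequence:} A repair sequence is a list $\mathbf v=(v_1,\dots,v_k)$ of distinct nodes, called the \emph{selected} nodes. We say that $v_j$ has \emph{position} $j$. Positions run backwards in time, so $v_k$ is repaired first and $v_1$ last. Put
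\[
T_j=V\setminus\{v_{j+1},\dots,v_k\},\qquad 0\le j\le k .
\]
Then $T_0$ is the set of unselected nodes, and $T_{j-1}$ is the set of nodes not yet replaced just after $v_j$ is repaired.

\textbf{Weights:} The weight $w_j$ is the least total amount that the newcomer at $v_j$ receives from $T_{j-1}$, over all its admissible helper sets. Suppose that $v_j$ lies in cluster $l$, and let its \emph{intra count} $a_j$ be the number of nodes of that cluster in $T_{j-1}$. Of the $k-j$ nodes repaired earlier, $k-j-(R_l-1-a_j)$ lie outside the cluster. Using as many of them as possible among the $d-R_l+1$ cross-cluster helpers leaves $(e+j-a_j)^+$ such helpers in $T_{j-1}$. Similarly, a separate node needs $d-(k-j)=e+j$ helpers in $T_{j-1}$. Hence
\begin{equation}\label{eq:w}
w_j=\begin{cases}
a_j\beta_I+(e+j-a_j)^+\beta_C,& v_j\text{ is a cluster node},\\
(e+j)\sigma_i,& v_j\text{ is separate node }i.
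\end{cases}
\end{equation}
Define $MC(\mathbf v)=\sum_{j=1}^k\min\{\alpha,w_j\}$. The next lemma is the standard reduction of~\cite{Dimakis,Ernvall}. Its proof uses only the definition of $w_j$, so it also applies in Subsection~\ref{sub:nested}.

\begin{lemma}\label{lem:seq}
$\mathbf C=\min_{\mathbf v}MC(\mathbf v)$.
\end{lemma}

\begin{proof}
Given $\mathbf v$, repair $v_k,\dots,v_1$ with helper sets attaining the weights, and connect a collector to the $k$ newcomers. For each $j$, cut either the storage edge of the newcomer or its edges from $T_{j-1}$, whichever is cheaper. This gives a cut of value $MC(\mathbf v)$.

Conversely, take a cut of finite value in any IFG. At least $k$ nodes have a copy whose output is on the collector side. For each such node, mark the earliest such copy. Let $v_k,\dots,v_1$ be the nodes of the first $k$ marked copies, in order of creation.

If the input of the marked copy of $v_j$ is on the source side, its storage edge is cut. Otherwise this copy is a newcomer. No node of $T_{j-1}$ has an earlier output on the collector side, so all edges from helpers in $T_{j-1}$ are cut, and they contribute at least $w_j$. The edges counted for different $j$ are distinct, so the cut has value at least $MC(\mathbf v)$.
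\end{proof}

\subsection{The Min-cuts of IFGs with Unequal Clusters}

\textbf{Selected node distribution:} Let $\mathbf s=(s_1,\dots,s_L)$ record how many nodes are selected from each cluster. In any repair sequence, the intra counts in cluster $l$, read by increasing position, are $R_l-s_l,\dots,R_l-1$. The multiset $\mathcal A(\mathbf s)$ of all intra counts therefore depends only on $\mathbf s$, as observed in~\cite[Lemma~1]{WWL}.

\textbf{Algorithm 1 (vertical order):} Label the selected nodes of cluster $l$ by $R_l-s_l,\dots,R_l-1$. Fill the positions available to cluster nodes in nondecreasing order of label. The intra count of each node then equals its label.

\textbf{Algorithm 2 (horizontal selection):} To select $K\le N$ cluster nodes, exhaust the smallest clusters first:
\[
s_l^*=\min\{R_l,\ (K-R_1-\dots-R_{l-1})^+\}.
\]
We write $A_1(K)\le\dots\le A_K(K)$ for the elements of $\mathcal A(\mathbf s^*)$.

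For equal clusters these are the rules of~\cite{Sohn,WWL}. The first lemma below is a rearrangement inequality of classical type~\cite{Lorentz}. We state it for a general function $\lambda$ because it is used again in the next subsection.

\begin{lemma}\label{lem:sort}
Let $\lambda:\mathbb Z\to\mathbb R$ be convex with increments in $[0,\beta_I]$. Put $f(a,c)=a\beta_I+\lambda(c-a)$ and $F=\min\{\alpha,f\}$. Then $f$ and $F$ are nondecreasing in each variable. If $c_1\le\dots\le c_m$, then $\sum_jF(a_j,c_j)$ does not increase when the $a_j$ are sorted into nondecreasing order.
\end{lemma}

\begin{proof}
Monotonicity follows from the bounds on the increments. Since sorting can be done by removing inversions, it remains to show that
\begin{equation}\label{eq:monge}
F(a,c)+F(a',c')\le F(a,c')+F(a',c)\qquad(a\le a',\ c\le c').
\end{equation}
The same inequality for $f$ holds by convexity of $\lambda$, and it implies \eqref{eq:monge} if both terms on the right are below $\alpha$. Otherwise one term on the right equals $\alpha\ge F(a',c')$, and the other is at least $F(a,c)$.
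\end{proof}

\begin{lemma}\label{lem:dom}
If $\sum_ls_l\le K\le N$, then the $j$th smallest element of $\mathcal A(\mathbf s)$ is at least $A_j(K)$, for every $j\le\sum_ls_l$.
\end{lemma}

\begin{proof}
Fix an integer $t\ge1$ and put $\rho_l=(R_l-t)^+$. The number of elements of $\mathcal A(\mathbf s)$ below $t$ is $G(\mathbf s)=\sum_l(s_l-\rho_l)^+$. It suffices to prove $G(\mathbf s)\le G(\mathbf s^*)$.

Let $I=\{l:s_l\ge\rho_l\}$ and $r=|I|$, so that $G(\mathbf s)=\sum_{l\in I}(s_l-\rho_l)$. Since $\rho_l$ is nondecreasing, $G(\mathbf s)\le K-\sum_{l\le r}\rho_l$. Since $I$ contains every $l$ with $R_l\le t$, we also have
\[
G(\mathbf s)\le\sum_{l\in I}\min\{R_l,t\}=\sum_{l\le r}\min\{R_l,t\}=\sum_{l\le r}(R_l-\rho_l).
\]
Together these bounds give
\[
G(\mathbf s)\le\min\Big\{K,\sum_{l\le r}R_l\Big\}-\sum_{l\le r}\rho_l=\sum_{l\le r}(s^*_l-\rho_l)\le G(\mathbf s^*).\qedhere
\]
\end{proof}

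\begin{theorem}\label{thm:fixed}
Fix $k-K$ separate nodes and their positions, where $K\le N$. For each distribution of the $K$ selected cluster nodes, Algorithm~1 minimizes $MC$. Over all distributions and orders, Algorithm~2 followed by Algorithm~1 minimizes $MC$. In particular, if $S=0$, then
\begin{equation}\label{eq:nosep}
\mathbf C=\sum_{j=1}^k\min\big\{\alpha,\ A_j(k)\beta_I+(e+j-A_j(k))^+\beta_C\big\}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:w}, the weights of the separate nodes are fixed. A cluster node with position $p$ and intra count $a$ contributes $F(a,e+p)$, with $\lambda(b)=b^+\beta_C$. The first claim follows from Lemma~\ref{lem:sort}. The second follows from Lemma~\ref{lem:dom} and the monotonicity of $F$. Lemma~\ref{lem:seq} then gives \eqref{eq:nosep}.
\end{proof}

Theorem~\ref{thm:fixed} contains Theorems~1--3 of~\cite{WWL}. A separate node with $\sigma_i=\beta_C$ is the same as a cluster of size one, so \eqref{eq:nosep} also covers any number of such nodes.

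\subsection{The Min-cuts of IFGs with Arbitrary Separate Nodes}

It remains to choose the separate nodes and their positions. Moving a separate node above a cluster node raises the weight of the former by $\sigma_i$ and can lower that of the latter by $\beta_C$. The idea is to charge both changes to the cluster node, so that each cluster node can be optimized on its own.

For $0\le q\le\min\{S,k\}$ and $b\in\mathbb Z$, define
\begin{equation}\label{eq:defs}
K_q=\min\{N,k-q\},\qquad
P_q=\sum_{i=1}^q(e+q+1-i)\sigma_i,\qquad
\lambda_q(b)=b^+\beta_C-\sum_{i=1}^{\min\{b,q\}}(\beta_C-\sigma_i)^+ .
\end{equation}
The increment $\lambda_q(b)-\lambda_q(b-1)$ equals $0$ for $b\le0$, equals $\min\{\sigma_b,\beta_C\}$ for $1\le b\le q$, and equals $\beta_C$ for $b>q$. So $\lambda_q$ satisfies the hypothesis of Lemma~\ref{lem:sort}. Moreover,
\begin{equation}\label{eq:lam}
\lambda_q(b)=\min_{0\le x\le q}\big\{\sigma_1+\dots+\sigma_x+(b-x)^+\beta_C\big\}.
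\end{equation}
Indeed, passing from $x-1$ to $x$ changes the expression by $\sigma_x-\beta_C$ if $x\le b$, and by $\sigma_x\ge0$ otherwise. The minimum is thus attained at $x=\min\{b^+,q,q_0\}$, where $q_0=|\{i:\sigma_i<\beta_C\}|$.

\begin{lemma}\label{lem:merge}
Let $t_1,\dots,t_m$ be integers, and put $b_j=e+q+j-t_j$. Choose a set $Z$ of $q$ separate nodes, and distinct positive integers $p_1<\dots<p_m$ and $p'_i$ $(i\in Z)$. Then
\begin{equation}\label{eq:merge}
\sum_{j=1}^m(e+p_j-t_j)^+\beta_C+\sum_{i\in Z}(e+p_i')\sigma_i\ \ge\ P_q+\sum_{j=1}^m\lambda_q(b_j).
\end{equation}
If all $b_j\ge0$ and $\min\{b_j,q\}$ is nonincreasing in $j$, then equality holds for a choice that uses $Z=\{1,\dots,q\}$ and the positions $1,\dots,m+q$.
\end{lemma}

\begin{proof}
Closing gaps between the positions does not increase the left side, so assume that they are $1,\dots,m+q$. Let $Z_j=\{i\in Z:p'_i>p_j\}$, and let $\pi_i\in\{1,\dots,q\}$ be the rank of $p'_i$ among the positions of $Z$. Then
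\[
p_j=j+q-|Z_j|,\qquad p'_i=\pi_i+|\{j:i\in Z_j\}|.
\]
The left side of \eqref{eq:merge} therefore equals
\[
\sum_{i\in Z}(e+\pi_i)\sigma_i+\sum_{j=1}^m\Big[(b_j-|Z_j|)^+\beta_C+\sum_{i\in Z_j}\sigma_i\Big].
\]
The first sum is smallest when it uses the $q$ smallest bandwidths, with the largest coefficient on the smallest one. So it is at least $P_q$. By \eqref{eq:lam}, the $j$th bracket is at least $\lambda_q(b_j)$.

For equality, list the separate nodes as $q,q-1,\dots,1$ by increasing position. The numbers $x_j=\min\{b_j,q,q_0\}$ are nonincreasing. Hence $p_1<\dots<p_m$ can be interleaved with this list so that $Z_j=\{1,\dots,x_j\}$ for all $j$. All the bounds above are then tight.
\end{proof}

The horizontal selection always meets the condition for equality.

\begin{lemma}\label{lem:slack}
Let $b_{q,j}=e+q+j-A_j(K_q)$ for $1\le j\le K_q$. Then $b_{q,j}\ge0$, and $\min\{b_{q,j},q\}$ is nonincreasing in $j$.
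\end{lemma}

\begin{proof}
Write $K=K_q$ and $A_j=A_j(K)$. Let $R'$ be the size of the largest completely selected cluster, with $R'=0$ if there is none. If $A_j\le R'$, then $0,\dots,A_j-1$ all occur earlier in the list. Hence $A_j\le j-1$ and $b_{q,j}>q$.

The entries with $A_j>R'$, if any, form a final segment of the list. They all come from the one partly selected cluster, say cluster $l$, so they are consecutive integers ending at $A_K=R_l-1$. In this case $K<N$, so $K=k-q$. On the whole segment, $b_{q,j}$ therefore has the constant value $e+q+K-R_l+1=d-R_l+1\ge0$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Consider a CSN-DSS with arbitrary cluster sizes $R_1\le\dots\le R_L$ and arbitrary separate-node bandwidths $\sigma_1\le\dots\le\sigma_S$, where $\beta_I\ge\beta_C$ and $\max\{k,R_L-1\}\le d\le n-1$. With the notation of Algorithm~2 and \eqref{eq:defs}, put
\[
\omega_{q,j}=A_j(K_q)\,\beta_I+\lambda_q\big(e+q+j-A_j(K_q)\big).
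\]
Then the capacity is
\begin{equation}\label{eq:main}
\mathbf C=\min_{0\le q\le\min\{S,k\}}\Big\{(k-q-K_q)\alpha+P_q+\sum_{j=1}^{K_q}\min\{\alpha,\omega_{q,j}\}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $C_q$ be the expression in braces. Let $f_q,F_q$ be the functions of Lemma~\ref{lem:sort} for $\lambda=\lambda_q$, so that $\omega_{q,j}=f_q(A_j(K_q),e+q+j)$.

\textbf{Part 1 (lower bound):} Take any repair sequence $\mathbf v$, and call $v_j$ \emph{light} if $w_j<\alpha$. Suppose that $q$ separate nodes and $m$ cluster nodes are light. At most $K_q$ cluster nodes are selected, so $m\le K_q$. Let the light cluster nodes have positions $p_1<\dots<p_m$ and intra counts $t_1,\dots,t_m$. By \eqref{eq:w} and Lemma~\ref{lem:merge},
\[
MC(\mathbf v)\ge(k-q-m)\alpha+P_q+\sum_{j=1}^mf_q(t_j,e+q+j).
\]
Replace $f_q$ by $F_q\le f_q$, and sort the $t_j$ using Lemma~\ref{lem:sort}. The $t_j$ form a sub-multiset of $\mathcal A(\mathbf s)$, where $\mathbf s$ is the distribution of $\mathbf v$. By Lemma~\ref{lem:dom}, the $j$th smallest of them is at least $A_j(K_q)$. Hence
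\[
MC(\mathbf v)\ge(k-q-m)\alpha+P_q+\sum_{j=1}^m\min\{\alpha,\omega_{q,j}\}\ge C_q ,
\]
where the last step holds because each of the $K_q-m$ omitted terms of $C_q$ is at most $\alpha$.

\textbf{Part 2 (upper bound):} Fix $q$. By Lemma~\ref{lem:sort}, $\omega_{q,j}$ is nondecreasing in $j$. Let $m$ be the number of $j$ with $\omega_{q,j}<\alpha$. Select $K_q$ cluster nodes by Algorithm~2, and list them as $y_1,\dots,y_{K_q}$ by Algorithm~1.

By Lemma~\ref{lem:slack}, the equality case of Lemma~\ref{lem:merge} applies to $t_j=A_j(K_q)$, $j\le m$. Use it to place $y_1,\dots,y_m$ and the separate nodes $1,\dots,q$ in positions $1,\dots,m+q$. Fill the higher positions with $y_{m+1},\dots,y_{K_q}$ and $k-q-K_q$ further separate nodes. These exist because $k-K_q=\max\{q,k-N\}\le S$.

The intra count of $y_j$ is $A_j(K_q)$. So the first $m+q$ weights sum to $P_q+\sum_{j\le m}\omega_{q,j}$, and every other position contributes at most $\alpha$. This sequence has $MC\le C_q$, and Lemma~\ref{lem:seq} completes the proof.
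\end{proof}

\textbf{The tradeoff:} Since $\omega_{q,j}$ is nondecreasing in $j$, the condition $\mathbf C\ge\mathcal M$ is equivalent to the $O(k^2)$ inequalities
\begin{equation}\label{eq:trade}
(k-q-m)\alpha+P_q+\sum_{j=1}^m\omega_{q,j}\ge\mathcal M,\qquad 0\le q\le\min\{S,k\},\quad 0\le m\le K_q .
\end{equation}

\textbf{The model of~\cite{WWL}:} Let $R_l=R$ and $\sigma_i=\beta_S$. If $K=tR+r$ with $0\le r<R$, the list $A_j(K)$ contains each of $0,\dots,R-r-1$ exactly $t$ times and each of $R-r,\dots,R-1$ exactly $t+1$ times. The other quantities become
\[
P_q=\tfrac12q(2e+q+1)\beta_S,\qquad
\lambda_q(b)=b\beta_C-\min\{b,q\}(\beta_C-\beta_S)^+\quad(b\ge0).
\]
With these values, \eqref{eq:main} is the capacity of that model for every $S$ and every $\beta_S$.

\subsection{The Min-cuts of IFGs with Nested Clusters}\label{sub:nested}

\textbf{Nested model:} Consider a family of sets of cluster nodes, called \emph{blocks}. Any two blocks are disjoint or nested, and the maximal blocks are the clusters. Each block $Q$ has an increment $\delta_Q\ge0$. A newcomer at $v$ now receives
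\[
\beta_C+\sum_{Q\ni v,v'}\delta_Q
\]
symbols from each other node $v'$ of its cluster. The rest of the model is unchanged. The earlier model is the case in which the only blocks are the clusters and $\delta_Q=\beta_I-\beta_C$. A different $\beta_I$ for each cluster is another special case.

In this subsection we assume
\begin{equation}\label{eq:cond}
d=n-1\qquad\text{or}\qquad d\ge k+R_L-2 .
\end{equation}
The second alternative says that every newcomer has at least $k-1$ cross-cluster helpers. For $X\subseteq V$ and $v\notin X$, put
\[
E(X)=\sum_Q\delta_Q\binom{|X\cap Q|}{2},\qquad
\Delta(v|X)=E(X\cup\{v\})-E(X)=\sum_{Q\ni v}\delta_Q|X\cap Q| .
\]
Condition \eqref{eq:cond} gives $a_j\le e+j$. Indeed, $a_j\le|T_{j-1}|=e+j$ in the first case, and $a_j\le R_L-1\le e+1$ in the second. The helper count leading to \eqref{eq:w} now shows that a cluster node has weight
\begin{equation}\label{eq:wn}
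w_j=(e+j)\beta_C+\Delta(v_j|T_{j-1}).
\end{equation}
Let $\Psi(u,m)$ be the minimum of $E(T)-E(U)$ over sets $U\subseteq T$ of cluster nodes with $|U|=u$ and $|T|=u+m$.

\begin{theorem}\label{thm:nested}
For every nested system satisfying \eqref{eq:cond},
\begin{equation}\label{eq:nested}
\mathbf C=\min_{0\le q\le\min\{S,k\}}\ \min_{0\le m\le K_q}\Big\{(k-q-m)\alpha+P_q+\sum_{j=1}^m\lambda_q(e+q+j)+\Psi(N-K_q,m)\Big\}.
\end{equation}
This value can be computed with $O(n^4)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Take a repair sequence with $q$ light separate nodes and light cluster nodes $y_1,\dots,y_m$ at positions $p_1<\dots<p_m$. At most $K_q$ cluster nodes are selected, so $T_0$ contains a set $U$ of $N-K_q$ cluster nodes. We have $T_{p_j-1}\supseteq U\cup\{y_1,\dots,y_{j-1}\}$, and $\Delta(v|X)$ is nondecreasing in $X$. Hence the $\Delta$ terms of the light nodes sum to at least
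\[
E(U\cup\{y_1,\dots,y_m\})-E(U)\ge\Psi(N-K_q,m).
\]
Lemma~\ref{lem:merge} with all $t_j=0$ bounds the rest of the light weights. So $MC$ is at least the expression in braces.

Conversely, fix $q$ and $m$, and let $U\subseteq T$ attain $\Psi(N-K_q,m)$. Place $T\setminus U$ and the separate nodes $1,\dots,q$ in positions $1,\dots,m+q$ by the equality case of Lemma~\ref{lem:merge} with $t_j=0$. Fill the higher positions with the cluster nodes outside $T$ and $k-q-K_q$ further separate nodes. The $\Delta$ terms of $T\setminus U$ sum to $E(T)-E(U)$, so $MC$ is at most the expression in braces. This proves \eqref{eq:nested}.

To compute $\Psi$, add the singletons and the set of all cluster nodes as blocks of increment zero, where they are missing. The blocks then form a tree. Let $\psi_Q(u,m)$ be defined like $\Psi$, using only nodes and blocks inside $Q$. It is zero for a singleton. For a block with children $Q_1,\dots,Q_r$,
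\[
\psi_Q(u,m)=\delta_Q\Big(um+\binom m2\Big)+\min_{\sum u_i=u,\ \sum m_i=m}\ \sum_{i=1}^r\psi_{Q_i}(u_i,m_i).
\]
Merge the tables of the children one at a time. Merging tables for $n_1$ and $n_2$ nodes takes $O(n_1^2n_2^2)$ operations. Each pair of nodes is brought together exactly once, so $\sum n_1n_2=\binom N2$ over all merges. The total cost is $O(N^4)$, and evaluating \eqref{eq:nested} stays within $O(n^4)$.
\end{proof}

\begin{remark}
If blocks may overlap, computing the capacity is NP-hard. Take one cluster, $S=0$, $d=n-1$, $\beta_C=0$ and $\alpha=n$, and use the edges of a graph on $V$ as blocks of increment one. Then $MC(\mathbf v)=E(V)-E(T_0)$. So $\mathbf C$ determines whether the graph has a clique on $n-k$ vertices.
\end{remark}

\textbf{Regular hierarchies:} Number the cluster nodes $1,\dots,N$. Let $1=r_0<r_1<\dots<r_H=R$, where each term divides the next and $R$ divides $N$. The hierarchy is \emph{regular} if its blocks of level $h$ $(1\le h\le H)$ are the $N/r_h$ consecutive intervals of length $r_h$, all with the same increment $\delta_h$.

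\textbf{Algorithm 3 (horizontal selection with greedy order):} To select $K$ nodes, start from $X_0=\{1,\dots,N-K\}$. For $j=1,\dots,K$, choose a cluster node $y_j\notin X_{j-1}$ minimizing $\Delta(y_j|X_{j-1})$. Call this minimum $g_j(K)$, and put $X_j=X_{j-1}\cup\{y_j\}$.

Since $\Delta(v|X)$ is nondecreasing in $X$, the numbers $g_j(K)$ are nondecreasing in $j$. The next lemma is an instance of the greedy rule for laminar convex functions~\cite{Murota}.

\begin{lemma}\label{lem:greedy}
The set $X_m$ minimizes $E$ among sets of $|X_0|+m$ cluster nodes containing $X_0$.
\end{lemma}

\begin{proof}
Let $T$ be a minimizer that contains $X_{j-1}$ but not $y_j$, where $j\le m$. The blocks containing $y_j$ form a chain. So there is $v\in T\setminus X_{j-1}$ lying in each of these blocks that meets $T\setminus X_{j-1}$. Replacing $v$ by $y_j$ changes $E(T)$ by
\[
\sum_{Q\ni y_j,\ Q\not\ni v}\delta_Q|X_{j-1}\cap Q|-\sum_{Q\ni v,\ Q\not\ni y_j}\delta_Q|(T\setminus\{v\})\cap Q|
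\ \le\ \Delta(y_j|X_{j-1})-\Delta(v|X_{j-1})\le0 .
\]
Thus some minimizer contains $X_j$, and the lemma follows by induction on $j$.
\end{proof}

The harder step is to show that an initial interval is an optimal choice of $U$. We use compression, a method from edge-isoperimetric problems~\cite{Harper}. Compressing $U$ increases $E(U)$, as desired, but it forces $T$ to move as well. The following lemma controls the resulting change in $E(T)$. We write $\tau(Q)=\sum_{x\in Q}\tau(x)$.

\begin{lemma}\label{lem:sign}
Split a block $J$ of a regular hierarchy into consecutive, possibly empty, intervals $Y,W,X$. Let $\tau:J\to\{0,\pm1\}$ be nonnegative on $Y$ and nonpositive on $X$. Then there is $\tau':J\to\{0,\pm1\}$ with the same support, nonnegative on $X\cup Y$, such that
\begin{equation}\label{eq:sign}
\tau'(Q)^2\le\tau(Q)^2+4\,|X\cap Q|\,|Y\cap Q|\qquad\text{for every block }Q\subseteq J .
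\end{equation}
\end{lemma}

\begin{proof}
Process the blocks in $J$ from small to large. In each one, match unmatched points of opposite sign under $\tau$ for as long as possible. Call a support point of $Q$ \emph{free in $Q$} if it has no partner in $Q$ in the final matching. The points free in $Q$ all have the same sign, so there are $|\tau(Q)|$ of them. No matched pair lies within $X$ or within $Y$.

Define $\tau'=+1$ on the support points in $X\cup Y$, and $\tau'=-1$ on the points of $W$ matched to them. Let $W_0$ be the set of remaining support points of $W$. Give these the values $-1,+1,-1,\dots$ from left to right.

Fix $Q$. Let $p$ be the number of matched pairs inside $Q$ that join $X$ to $Y$. Let $z_1,z_2,z_3$ count the points free in $Q$ that lie in $X\cup Y$, in $W\setminus W_0$ and in $W_0$, respectively. With $\varepsilon=\tau'(W_0\cap Q)$, we have
\[
|\tau(Q)|=z_1+z_2+z_3,\qquad \tau'(Q)=2p+z_1-z_2+\varepsilon .
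\]
Since $Q$ is an interval, $|\varepsilon|\le1$. If $z_3=0$, the points of $W_0\cap Q$ are matched among themselves, so their number is even and $\varepsilon=0$. Thus $|\varepsilon|\le z_3$. It follows that $\tau'(Q)\ge-|\tau(Q)|$. If $p=0$, it also follows that $\tau'(Q)\le|\tau(Q)|$, and \eqref{eq:sign} holds.

Suppose that $p>0$. Then $Q$ meets both $X$ and $Y$, so it contains $W$. Hence $\varepsilon\le0$ and $\tau'(Q)\le2p+z_1$. The $z_1$ free points have the same sign under $\tau$, so they lie all in $X$ or all in $Y$. Therefore $|X\cap Q|\,|Y\cap Q|\ge p(p+z_1)$, and
\[
(2p+z_1)^2=z_1^2+4p(p+z_1)\le\tau(Q)^2+4\,|X\cap Q|\,|Y\cap Q| .
\]
Together with $\tau'(Q)\ge-|\tau(Q)|$, this proves \eqref{eq:sign}.
\end{proof}

\begin{lemma}\label{lem:compress}
In a regular hierarchy, $\Psi(u,m)$ is attained with $U=\{1,\dots,u\}$.
\end{lemma}

\begin{proof}
Regard the singletons as blocks of level $0$, and $\{1,\dots,N\}$ as a block of level $H+1$, all with increment zero. We prove the following claim by induction on the level of a block $B$. Any pair $U\subseteq T$ can be changed inside $B$ so that $U\cap B$ becomes an initial interval of $B$, without changing $|U\cap B|$ or $|T\cap B|$ and without increasing $E(T)-E(U)$. Reflecting $B$ preserves $E$, so the claim then also holds with a final interval. Level $0$ is trivial.

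Let $B$ have level $h+1$. Call a child of $B$ \emph{mixed} if it meets both $U$ and its complement. Suppose that two children $B_1,B_2$ are mixed. By induction, make $U\cap B_1$ an initial interval of $B_1$ and $U\cap B_2$ a final interval of $B_2$. Translate both children to $J=\{1,\dots,r_h\}$, and let $U_i\subseteq T_i\subseteq J$ be the images of $U\cap B_i$ and $T\cap B_i$.

The set $Y=U_1\setminus U_2$ is an initial interval of $J$, and $X=U_2\setminus U_1$ is a final interval. The function $\tau=\mathbf 1_{T_1}-\mathbf 1_{T_2}$ is nonnegative on $Y$ and nonpositive on $X$. Take $\tau'$ from Lemma~\ref{lem:sign}, and replace the four sets by
\[
U_1'=U_1\cup U_2,\qquad T_1'=(T_1\cap T_2)\cup\{\tau'=1\},
\]
\[
U_2'=U_1\cap U_2,\qquad T_2'=(T_1\cap T_2)\cup\{\tau'=-1\}.
\]
We have $U_i'\subseteq T_i'$, because $\tau'\ge0$ on $X\cup Y$. The functions $\mathbf 1_{U_1}+\mathbf 1_{U_2}$ and $\mathbf 1_{T_1}+\mathbf 1_{T_2}$ are unchanged, so blocks of level above $h$ are unaffected.

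For fixed $x+y$, the sum $\binom x2+\binom y2$ equals $(x-y)^2/4$ plus a constant. Hence, for a block $Q\subseteq J$, the contribution of its two copies to $E(T)-E(U)$ changes by
\[
\frac{\delta_Q}{4}\Big[\tau'(Q)^2-\tau(Q)^2-\big(|Y\cap Q|+|X\cap Q|\big)^2+\big(|Y\cap Q|-|X\cap Q|\big)^2\Big].
\]
This is at most zero by \eqref{eq:sign}.

An initial and a final interval of $J$ either cover $J$ or are disjoint. So $U_1'=J$ or $U_2'=\emptyset$, and the number of mixed children has decreased. Repeat until at most one child is mixed. Then permute the children so that those contained in $U$ come first, followed by the mixed child if there is one. This preserves $E$. Applying the induction hypothesis to the mixed child proves the claim. The case of level $H+1$ is the lemma.
\end{proof}

\begin{theorem}\label{thm:regular}
For a regular hierarchy of any depth satisfying \eqref{eq:cond}, with arbitrary separate nodes,
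\[
\mathbf C=\min_{0\le q\le\min\{S,k\}}\Big\{(k-q-K_q)\alpha+P_q+\sum_{j=1}^{K_q}\min\big\{\alpha,\ g_j(K_q)+\lambda_q(e+q+j)\big\}\Big\}.
\]
If in addition $S=0$ and $R$ divides $k$, then
\begin{equation}\label{eq:digits}
\mathbf C=\sum_{j=1}^k\min\Big\{\alpha,\ (d-k+j)\beta_C+\sum_{h=1}^H\delta_h\Big\lfloor\frac{(j-1)r_h}{k}\Big\rfloor\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:greedy} and~\ref{lem:compress} give $\Psi(N-K,m)=\sum_{j\le m}g_j(K)$. Substitute this into \eqref{eq:nested}. Since $g_j(K_q)+\lambda_q(e+q+j)$ is nondecreasing in $j$, minimizing over $m$ gives the first formula.

For the second formula, the selected nodes form $k/R$ whole clusters. Choose $y_j$ from the mixed-radix digits of $j-1$: the least significant digit picks the cluster, the next picks one of its children, and so on. Then the $k/r_h$ selected blocks of level $h$ are visited cyclically. The block of $y_j$ contains $\lfloor(j-1)r_h/k\rfloor$ of $y_1,\dots,y_{j-1}$, and no selected block of that level contains fewer. So this order is a run of Algorithm~3, and \eqref{eq:digits} follows.
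\end{proof}

\begin{remark}\label{rem:fail}
Without \eqref{eq:cond}, the horizontal selection can fail for nested clusters. Take two clusters, each with three racks of four nodes. Let $S=0$, $k=16$, $d=19$, $\beta_C=1$, $\delta_1=100$, $\delta_2=0$ and $\alpha=50$. The weights are $\max\{a_j,3+j\}+\Delta(v_j|T_{j-1})$, so the light nodes are the nodes of lowest position in the completely selected racks.

The horizontal selection leaves two racks of one cluster unselected. One of its four light nodes has $a_j\ge8$, so $MC\ge600+4+5+6+8=623$ for every order. Now leave one rack of each cluster unselected, and put the light nodes in positions $1,\dots,4$, alternating between clusters. Their intra counts are $4,4,5,5$, and $MC=600+4+5+6+7=622$.
\end{remark}

\section{Numerical Results and Code Constructions}\label{sec:num}

\textbf{The worst position depends on $\alpha$:} In the model of~\cite{WWL}, take $L=2$, $R=3$, $S=1$, $k=4$, $d=6$ and $(\beta_I,\beta_C,\beta_S)=(4,2,1)$. Theorem~\ref{thm:fixed} gives the following smallest values of $MC$.
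\begin{center}
\begin{tabular}{c|c|cccc}
position of the separate node & $(w_1,w_2,w_3,w_4)$ & $\alpha=5$ & $\alpha=9$ & $\alpha=13$ & $\alpha=16$\\ \hline
1 & $(3,8,12,16)$ & \textbf{18} & 29 & 36 & 39\\
2 & $(6,4,12,16)$ & 19 & \textbf{28} & 35 & 38\\
3 & $(6,10,5,16)$ & 20 & 29 & \textbf{34} & 37\\
4 & $(6,10,14,6)$ & 20 & 30 & 35 & \textbf{36}\\
not selected & $(6,10,14,16)$ & 20 & 33 & 42 & 46
\end{tabular}
\end{center}
Every position is the unique worst one for some $\alpha$. In contrast, when $\beta_S=\beta_C$ it is always worst to repair the separate node last~\cite{WWLS}. The term $q=1$ of \eqref{eq:main} is $3+\min\{\alpha,7\}+\min\{\alpha,11\}+\min\{\alpha,15\}$, which reproduces the bold entries.

\textbf{The worst number of separate nodes depends on $\alpha$:} Take clusters of sizes $2$ and $4$, separate bandwidths $(1,3,5)$, $k=d=5$ and $(\beta_I,\beta_C)=(4,2)$.
\begin{center}
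\begin{tabular}{c|c|c|c}
$q$ & $P_q$ & $A_j(K_q)$ & $\omega_{q,j}$\\ \hline
0 & 0 & $0,1,1,2,3$ & $2,6,8,12,16$\\
1 & 1 & $0,1,2,3$ & $3,7,11,15$\\
2 & 5 & $0,1,3$ & $5,9,15$\\
3 & 14 & $0,1$ & $7,11$
\end{tabular}
\end{center}
By \eqref{eq:trade},
\[
\mathbf C=\min\{5\alpha,\ 4\alpha+1,\ 3\alpha+4,\ 2\alpha+10,\ \alpha+19,\ 32\}.
\]
The unique minimizer in \eqref{eq:main} is $q=0,1,2,3$ at $\alpha=\frac12,4,10,16$, respectively. So no value of $q$ can be dropped here.

\textbf{Codes:} For completeness, we show that one finite field suffices to attain the capacity for an unlimited number of repairs. The method is due to Wu~\cite{Wu} for homogeneous systems, and the formulation by disjoint paths follows Gao and Shum~\cite{GaoShum}.

\begin{proposition}\label{prop:code}
In either model, let $\alpha$, all bandwidths and $\mathcal M$ be integers, with $1\le\mathcal M\le\mathbf C$. Over every finite field with more than $\binom{n\alpha}{\mathcal M}$ elements, there is a linear functional-repair code in which any $k$ nodes recover the file after any sequence of repairs. No knowledge of future failures is needed.
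\end{proposition}

\begin{proof}
Form a graph with one vertex for each file symbol, stored symbol and transmitted symbol. Join each symbol to every symbol that may be computed directly from it. Call a set of $\mathcal M$ currently stored symbols \emph{linked} if $\mathcal M$ vertex-disjoint paths lead to it from the file symbols.

Any $k$ active nodes contain a linked set. To see this, split an integral flow of value $\mathcal M$ in the IFG into paths, and give the paths distinct symbols on each edge of finite capacity. It therefore suffices to keep the coding vectors of every linked set independent. Initially an $(n\alpha,\mathcal M)$ Reed--Solomon code does so. It exists because $1\le\mathcal M<n\alpha$ implies $\binom{n\alpha}{\mathcal M}\ge n\alpha$.

At a repair, treat the coefficients used by the helpers and the newcomer as variables. Let $I$ be linked after the repair. Remove the last two edges from each path that ends in the newcomer. The paths now end in a set $I'$ that was linked before the repair. Setting the variables on the removed edges to one and all others to zero makes the vectors of $I$ equal to those of $I'$. So the determinant of $I$ is a nonzero polynomial.

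Each variable enters the matrix of $I$ through a term of rank at most one, so the determinant has degree at most one in it. The product over all linked sets has degree at most $\binom{n\alpha}{\mathcal M}$ in each variable. It is therefore nonzero at some point over the field, and we use that point for the repair.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

Under the repair assumptions of~\cite{WWL}, we have determined the functional-repair capacity of a CSN-DSS for arbitrary cluster sizes and arbitrarily many separate nodes with individual bandwidths. Under condition \eqref{eq:cond}, we have also given a polynomial algorithm for nested clusters and an explicit solution for regular hierarchies of any depth.

Nested systems that violate \eqref{eq:cond} are not settled here, and Remark~\ref{rem:fail} shows that they need a different selection rule. For exact repair our formulas are upper bounds on the file size, and we have not determined where they are attained.

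\end{document}
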